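\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbb{T}}
\newcommand{\gT}{\mathbb{T}_{\mathrm{greedy}}}
\newcommand{\C}{\boldsymbol{c}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}{Assumption}

\title{A Short Analysis of Greedy Value Iteration for One-Shot Sessions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system that meets a new user has to learn her taste while keeping her from leaving. David, Di Castro and Karnin modeled this task as an MDP whose actions are sets of items, and proposed to solve it by \emph{Greedy Value Iteration} (G-VI). Their main theorem states that, up to an additive error, G-VI attains a $1-1/e$ fraction of the optimal value for a reduced discount factor. In this paper we give a self-contained proof that consists of three short lemmas. We view the $Q$-function as the revenue of a set of items under the best choice of prices, and analyze the greedy rule on this revenue directly. The proof also gives a stronger statement, as it shows that the additive error can be dropped.
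\end{abstract}

\section{Introduction}

In a \emph{one-shot session}, a user of unknown type is repeatedly shown up to $k$ items from a catalog $L$. In every round she selects one of them or leaves for good. Her selections reveal information about her type, and the system tries to make the session long. Exact value iteration for this problem maximizes over roughly $|L|^k$ actions at each state. The G-VI procedure of David, Di Castro and Karnin \cite{DDK} builds its actions one item at a time instead. Their main result \cite[Theorem 4]{DDK} compares G-VI at discount $\gamma$ with exact value iteration at discount $\beta\gamma$, where $\beta=1-1/e$. The loss is a factor of $\beta$ and a state-dependent additive term $\Omega$.

The proof in \cite{DDK} passes through a proposition and eleven lemmas. It establishes boundedness, a monotonicity property and convexity of the value function by separate inductions. It deduces that the $Q$-function is monotone and submodular up to an error, and compares this error across sets of different sizes. It then extends the classical greedy analysis to such functions, and finally carries the error through the iterations.

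Our proof has no error term to define or to carry. A single formula (Lemma~\ref{lem:prices}) expresses the $Q$-function as a revenue maximized over item prices. The usual comparison between a partial greedy set and an optimal set then meets only one obstacle: an item that belongs to both may be priced differently in each. We show that the difference costs at most a fixed fraction of what the greedy rule gained when it picked that item (Lemma~\ref{lem:exchange}). Such a pick also leaves one optimal item fewer to compete with, and a telescoping sum shows that this covers the cost (Lemma~\ref{lem:sum}). Each greedy maximization is therefore a true $\beta$-approximation, and the theorem follows with $\Omega$ replaced by zero. The result is stated in Section~\ref{sec:theory}, and its entire proof is Appendix~\ref{app:main}.

\section{Related Work}

The closest work is \cite{DDK}, and we know of no other proof of its theorem. The model and the algorithm come from there. So do two ingredients of our argument: the condition $B\ge1+\gamma$, which makes an extra item harmless, and the absorption of the factor $\beta$ into the discount. Greedy value iteration was analyzed earlier by Satsangi, Whiteson and Oliehoek \cite{SWO}, under conditions that make the $Q$-function submodular. Ie et al.\ \cite{Ie} decompose the $Q$-function of a set into values of single items. They assume that the next state depends on the set only through the selected item, which fails here since the posterior also depends on the skipped items.

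The representation of a value function as a maximum of linear functions of the belief is a standard tool for partially observable MDPs, due to Smallwood and Sondik \cite{SS}. It connects our problem to assortment optimization under a mixture of logit models. In that setting Han, G\'omez and Prokopyev \cite{HGP} showed that the revenue is monotone and submodular when no feasible revenue exceeds the lowest price. We use the same mechanism. Their prices are fixed, however, whereas ours are optimized anew for each set, and a maximum of submodular functions need not be submodular. For greedy selection of items together with labels, Ohsaka and Yoshida \cite{OY} prove a ratio of $1/2$, which is less than we need.

Our treatment of the greedy rule descends from that of Nemhauser, Wolsey and Fisher \cite{NWF}. Keeping separate account of the picks that fall inside the optimal set is an idea of Conforti and Cornu\'ejols \cite{CC}. Potentials with time-dependent weights appear in the work of Feldman \cite{F} and of Harshaw et al.\ \cite{HFWK}. We borrow these ideas, but invoke no result from any of the papers above.

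\section{Problem Formulation}

In this section we recall the model of \cite{DDK}. There is a finite set $L$ of items, an integer $1\le k\le|L|$, and a set $[M]$ of user types. When shown a set $w\subseteq L$, a user of type $m$ selects $\ell\in w$ with probability $p(\ell|m,w)$, and leaves with the remaining probability. Each selection earns a reward of $1$.

An \emph{action} is a set of at most $k$ items. A \emph{state} is a belief $\C$ in the simplex $\Delta_M$ of distributions over $[M]$. The probability of selecting $\ell$, and the posterior after this selection, are
\begin{equation}\label{eq:bayes}
p(\ell|\C,w)=\sum_{m}\C(m)\,p(\ell|m,w),\qquad
\C'_{\ell,w,\C}(m)=\frac{\C(m)\,p(\ell|m,w)}{p(\ell|\C,w)} .
\end{equation}
For a discount factor $\gamma>0$ and a function $V$ on $\Delta_M$, the $Q$-function and the dynamic programming operator are
\begin{equation}\label{eq:Q}
Q_V(w,\C)=\sum_{\ell\in w}p(\ell|\C,w)\bigl(1+\gamma V(\C'_{\ell,w,\C})\bigr),\qquad
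(\T V)(\C)=\max_{|w|\le k}Q_V(w,\C),
\end{equation}
where terms of probability zero are read as zero. We write $\T_{\beta\gamma}$ for the same operator with discount $\beta\gamma$. By definition, $\T$ preserves pointwise inequalities and $\T(\beta V)=\T_{\beta\gamma}V$.

\section{User Modeling Assumptions}

We work under the two assumptions of \cite{DDK}. The first says that no action is certain to retain a user.

\begin{assum}\label{as:B}
There is a constant $B>1$ such that $\sum_{\ell\in w}p(\ell|m,w)\le 1/B$ for every type $m$ and every action $w$.
\end{assum}

The second says that a new item draws its probability proportionally from the existing options.

\begin{assum}\label{as:iia}
For every type $m$, set $w\subseteq L$, and items $\ell\in w$ and $\ell'\notin w$,
\[
p(\ell|m,w\cup\ell')=\bigl(1-p(\ell'|m,w\cup\ell')\bigr)\,p(\ell|m,w).
\]
\end{assum}

\section{Approximation of the Value Function}\label{sec:theory}

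In this section we define G-VI and state the main theorem. We then record what the same argument gives for a discretized state space.

\subsection{The Guarantee for Greedy Actions}

The \emph{greedy set} of a set function $f$ is the last set in the chain $w_0=\emptyset$, $w_i=w_{i-1}\cup\ell_i$ for $1\le i\le k$, where $\ell_i\in L$ maximizes $f(w_{i-1}\cup\ell)$. Ties may be broken in any way.

\begin{definition}[\cite{DDK}]
Given $V$, let $\G$ be the family of greedy sets of the functions $Q_V(\cdot,\C)$, as $\C$ ranges over all states. The greedy operator is
\[
(\gT V)(\C)=\max_{w\in\G}Q_V(w,\C).
\]
\end{definition}

G-VI applies $\gT$ repeatedly, starting from the zero function.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $\beta=1-1/e$. Suppose that Assumptions \ref{as:B} and \ref{as:iia} hold with $B\ge\max\{e-1,\,1+\gamma\}$. Then for $V=0$, every $t\ge1$ and every $\C\in\Delta_M$,
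\[
\beta\,(\T^t_{\beta\gamma}V)(\C)\;\le\;(\gT^tV)(\C)\;\le\;(\T^tV)(\C).
\]
In particular, this holds whenever $B\ge2$ and $\gamma\le1$.
\end{theorem}

For comparison, Theorem 4 of \cite{DDK} assumes $B\ge2$.\footnote{Its statement mentions only $\gamma>0$, but $\gamma$ is a discount factor there as well. The problem formulation of \cite{DDK} takes $\gamma<1$, the experiments allow $\gamma=1$, and the monotonicity lemma used in the proof requires $B\ge1+\gamma$. Theorem~\ref{thm:main} covers all of these cases.} It has the same upper bound, and its lower bound is $\beta\bigl((\T^t_{\beta\gamma}V)(\C)-\Omega_{t,\C}\bigr)$, where
\begin{gather*}
\Omega_{t,\C}=(k-1)\,\overline\theta(\C)\sum_{i=0}^{t-1}\bigl(\beta\gamma\rho(\C)\bigr)^i,\qquad
\rho(\C)=\max_{|w|=k}\sum_{\ell\in w}p(\ell|\C,w),\\
\overline\theta(\C)=\frac{\gamma}{B-\gamma}\;\max_{\ell'\in L,\,|w|=k}\;\sum_m\C(m)\,p(\ell'|m,w\cup\ell')\sum_{\ell\in w}p(\ell|m,w).
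\end{gather*}
Since $\Omega_{t,\C}\ge0$, that theorem follows from Theorem~\ref{thm:main}. For $B=2$ and $\gamma=0.75$, the ratio informally estimated in \cite{DDK} as $0.44$ is now guaranteed to be at least $0.63$.

Removing $\Omega$ also avoids a delicate step. The final induction in \cite{DDK} applies its hypothesis at the posteriors $\C'$ with the error $\Omega_{t-1,\C}$ of the prior, although the hypothesis supplies $\Omega_{t-1,\C'}$. We did not find a justification for this substitution there. In our proof the question does not arise.

\subsection{The Guarantee on a Discretized State Space}

Let $X\subset\Delta_M$ be a finite $\epsilon$-net in the $L_1$-norm. The discretized G-VI of \cite{DDK} computes functions $\widehat V^t$ on $X$, starting from $\widehat V^0=0$. It defines $\widehat Q^t$ as in \eqref{eq:Q}, with $\widehat V^{t-1}$ evaluated at the point of $X$ nearest to the posterior. It then sets $\widehat V^t(\C)=\max_{w\in\G_t}\widehat Q^t(w,\C)$, where $\G_t$ consists of the greedy sets of $\widehat Q^t$ at the points of $X$. The following by-product, which plays no role in the main theorem, is proved in Appendix~\ref{app:net}.

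\begin{theorem}\label{thm:net}
Suppose that Assumptions \ref{as:B} and \ref{as:iia} hold with $B\ge2$, and that $0<\gamma\le1$. Then for $V=0$, every $t\ge1$ and every $\C\in X$,
\[
\beta\,(\T^t_{\beta\gamma}V)(\C)-(4k+5)\epsilon\;\le\;\widehat V^t(\C)\;\le\;(\T^tV)(\C)+\epsilon .
\]
\end{theorem}

\section{Discussion and Conclusions}

We have shown that the guarantee for G-VI does not require measuring how far the $Q$-function is from being submodular, and that it holds with no additive loss. The proof also separates the roles of the hypotheses. Using one family $\G$ for all states keeps the value function a maximum of linear functions. The bound $B\ge1+\gamma$ keeps the revenue of every action below every price. The bound $B\ge e-1$ pays for the items that the greedy and optimal sets share. We do not know whether the factor $\beta$, or the reduction of the discount to $\beta\gamma$, is tight in this model.

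\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this section we prove the three lemmas and then the theorem. We write $p_\ell(w)$ for the function $m\mapsto p(\ell|m,w)$, and $\E_{\C}$ for the expectation over $m\sim\C$. Products of functions of $m$, and inequalities between them, are pointwise.

Call $V$ \emph{admissible} if $V(\C)=\max_{\alpha\in A}\E_{\C}[\alpha]$ for some finite nonempty set $A$ of functions $\alpha:[M]\to[0,1]$. Given such a $V$, a \emph{pricing} $a$ assigns to each item $\ell\in L$ a \emph{price} $a_\ell=1+\gamma\alpha_\ell$ with $\alpha_\ell\in A$. The \emph{revenue} of a set $w$ is
\[
R_a(w)=\sum_{\ell\in w}p_\ell(w)\,a_\ell .
\]
Prices and revenues are functions of the type. Assumption~\ref{as:B} and $B\ge1+\gamma$ give
\begin{equation}\label{eq:range}
0\le R_a(w)\le 1\le b_\ell\qquad\text{for all actions $w$, pricings $a,b$ and items $\ell$.}
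\end{equation}

The first lemma identifies the $Q$-function with the best revenue.

\begin{lemma}[Prices]\label{lem:prices}
If $V$ is admissible, then $Q_V(w,\C)=\max_a\E_{\C}[R_a(w)]$. Moreover, for every nonempty family $F$ of actions, the function $\C\mapsto\max_{w\in F}Q_V(w,\C)$ is admissible.
\end{lemma}

\begin{proof}
By \eqref{eq:bayes}, the term of $\ell$ in \eqref{eq:Q} equals $\max_{\alpha\in A}\E_{\C}[p_\ell(w)(1+\gamma\alpha)]$. Summing over $\ell\in w$ gives the first claim. For the second, take the finite set of functions $R_a(w)$ with $w\in F$ and $a$ a pricing. Their values lie in $[0,1]$ by \eqref{eq:range}.
\end{proof}

We next record the effect of enlarging a set. By Assumption~\ref{as:iia}, adding an item $\ell'$ to $w$ multiplies the probability of each old item by $1-p_{\ell'}(w\cup\ell')$. Since probabilities sum to one, it does the same to the probability of leaving. Hence passing from $w$ to any $u\supseteq w$ scales all outcomes available under $w$ by a common factor, which must equal their total probability under $u$. That is,
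\begin{equation}\label{eq:scale}
p_\ell(u)=\Bigl(1-\sum_{\ell'\in u\setminus w}p_{\ell'}(u)\Bigr)p_\ell(w)\le p_\ell(w)\qquad(\ell\in w\subseteq u),
\end{equation}
and consequently
\begin{equation}\label{eq:add}
R_a(u)=R_a(w)+\sum_{\ell\in u\setminus w}p_\ell(u)\bigl(a_\ell-R_a(w)\bigr).
\end{equation}

For the next two lemmas, fix an admissible $V$, a state $\C$ and an action $O$, and abbreviate $Q=Q_V(\cdot,\C)$ and $\E=\E_{\C}$. Fix also any chain $w_0=\emptyset$, $w_i=w_{i-1}\cup\ell_i$ for $1\le i\le k$. The best gain available at step $i$ is
\[
\delta_i=\max_{\ell\in L}Q(w_{i-1}\cup\ell)-Q(w_{i-1})\ \ge 0 .
\]
Let $s_i=1$ if $\ell_i\in O\setminus w_{i-1}$, and $s_i=0$ otherwise. For $0\le i\le k$, put
\[
n_i=k-\sum_{j=1}^i s_j,\qquad D_i=Q(O)-\sum_{j=1}^i\Bigl(1+\frac{s_j}{B}\Bigr)\delta_j .
\]
Thus $n_i\ge|O\setminus w_i|$, and $D_i$ is the gap to $Q(O)$ when the steps that pick an item of $O$ receive extra weight. The second lemma bounds this gap in terms of the next gain.

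\begin{lemma}[Exchange]\label{lem:exchange}
For $0\le i<k$ we have $D_i\le n_i\,\delta_{i+1}$.
\end{lemma}

\begin{proof}
Let $b$ be a pricing that attains $Q(O)$ in Lemma~\ref{lem:prices}. For each $j<k$, let $a^j$ be a pricing that attains $Q(w_j)$ and agrees with $b$ outside $w_j$. Using $a^j$ for the set $w_j\cup\ell$ as well, we get from \eqref{eq:add} that
\begin{equation}\label{eq:gain}
\delta_{j+1}\ \ge\ Q(w_j\cup\ell)-Q(w_j)\ \ge\ \E\bigl[p_\ell(w_j\cup\ell)\bigl(b_\ell-R_{a^j}(w_j)\bigr)\bigr]\qquad(\ell\notin w_j).
\end{equation}

Write $w=w_i$, $a=a^i$ and $u=w\cup O$. Let $h$ be the pricing that equals $b$ on $O$ and $a$ elsewhere. By \eqref{eq:range} and \eqref{eq:add}, applied to $O\subseteq u$, we have $R_b(O)=R_h(O)\le R_h(u)$. The pricings $h$ and $a$ differ only on $O\cap w$, so expanding $R_a(u)$ by \eqref{eq:add} and taking expectations gives
\begin{equation}\label{eq:split}
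Q(O)\le Q(w)+\sum_{\ell\in O\setminus w}\E\bigl[p_\ell(u)(b_\ell-R_a(w))\bigr]+\sum_{\ell\in O\cap w}\E\bigl[p_\ell(u)(b_\ell-a_\ell)\bigr].
\end{equation}
Here $Q(w)\le\delta_1+\dots+\delta_i$. The first sum has at most $n_i$ terms. Each is at most $\delta_{i+1}$ by \eqref{eq:gain}, because $p_\ell(u)\le p_\ell(w\cup\ell)$ and $b_\ell\ge R_a(w)$.

The second sum runs over the items $\ell=\ell_j$ with $j\le i$ and $s_j=1$. It remains to bound the term of such an item by $\delta_j/B$. Put $d=p_\ell(u)-(1-1/B)\,p_\ell(w)$. Since $\sum_{\ell'\in u\setminus w}p_{\ell'}(u)\le\sum_{\ell'\in O}p_{\ell'}(O)\le1/B$, equation \eqref{eq:scale} gives
\[
0\le d\le p_\ell(w)/B\le p_\ell(w_j)/B .
\]
Also $\E[p_\ell(w)(b_\ell-a_\ell)]\le0$, as otherwise replacing $a_\ell$ by $b_\ell$ would improve the optimal pricing of $w$. Together with $a_\ell,b_\ell\ge1$, these facts yield
\[
\E\bigl[p_\ell(u)(b_\ell-a_\ell)\bigr]\le\E\bigl[d\,(b_\ell-a_\ell)\bigr]\le\frac1B\,\E\bigl[p_\ell(w_j)(b_\ell-1)\bigr]\le\frac{\delta_j}{B}.
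\]
The last step is \eqref{eq:gain} for the set $w_{j-1}$, whose revenue is at most $1$.
\end{proof}

The third lemma adds up these inequalities with suitable weights.

\begin{lemma}[Total gain]\label{lem:sum}
We have $\delta_1+\dots+\delta_k\ge\beta\,Q(O)$.
\end{lemma}

\begin{proof}
Let $\tau_i=(k-i)/n_i$ for $i<k$, let $\tau_k=0$, and put $\varphi_i=1-e^{-\tau_i}$. Since $n_i\ge k-i$, we have $\tau_i\in[0,1]$. The identities $n_i\tau_i=k-i$ and $n_{i-1}=n_i+s_i$ give $n_{i-1}(\tau_{i-1}-\tau_i)=1-s_i\tau_i\ge0$. So, by concavity of $1-e^{-\tau}$,
\[
0\le n_{i-1}(\varphi_{i-1}-\varphi_i)\le e^{-\tau_i}(1-s_i\tau_i)\qquad(1\le i\le k).
\]
Combining this with Lemma~\ref{lem:exchange},
\begin{align*}
\varphi_{i-1}D_{i-1}-\varphi_iD_i
&=(\varphi_{i-1}-\varphi_i)D_{i-1}+\varphi_i(1+s_i/B)\,\delta_i\\
&\le\bigl[e^{-\tau_i}(1-s_i\tau_i)+(1-e^{-\tau_i})(1+s_i/B)\bigr]\delta_i\\
&=\Bigl[1-\frac{s_i\,e^{-\tau_i}}{B}\bigl(1+B\tau_i-e^{\tau_i}\bigr)\Bigr]\delta_i\ \le\ \delta_i ,
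\end{align*}
because $e^\tau\le1+(e-1)\tau\le1+B\tau$ on $[0,1]$. Summed over $i=1,\dots,k$, the left side telescopes to $\varphi_0D_0-\varphi_kD_k=\beta\,Q(O)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V^t=\gT^t0$. The zero function is admissible, so by Lemma~\ref{lem:prices} every $V^t$ is admissible. Fix $\C$, and apply Lemma~\ref{lem:sum} to $Q=Q_{V^{t-1}}(\cdot,\C)$, its greedy chain, and an action $O$ that maximizes $Q$. For this chain $\sum_i\delta_i=Q(w_k)$ and $w_k\in\G$. As $\G$ is a family of actions, we obtain
\[
\beta\,\T V^{t-1}\le V^t\le\T V^{t-1}.
\]
The claimed bounds are trivial for $t=0$. If they hold for $t-1$, then
\[
\beta\,\T^t_{\beta\gamma}0=\beta\,\T\bigl(\beta\,\T^{t-1}_{\beta\gamma}0\bigr)\le\beta\,\T V^{t-1}\le V^t\le\T V^{t-1}\le\T^t0 .\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The maximum in $\T$ is sometimes taken in \cite{DDK} over sets of exactly $k$ items. This gives the same iterates: they are admissible by Lemma~\ref{lem:prices}, and by \eqref{eq:range} and \eqref{eq:add} adding an item to an action never lowers its revenue.

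\section{Proof of Theorem \ref{thm:net}}\label{app:net}

We compare $\widehat V^t$ with the iterates that use the same families of actions but exact posteriors. Let $W^0=0$ and $W^t(\C)=\max_{w\in\G_t}Q_{W^{t-1}}(w,\C)$ for $\C\in\Delta_M$. By Lemma~\ref{lem:prices}, the functions $W^t$ and $\T W^{t-1}$ are admissible, and hence $1$-Lipschitz in the $L_1$-norm.

First, $|\widehat V^t-W^t|\le\epsilon$ on $X$. This is clear for $t=0$. If it holds for $t-1$, then for every action $w$ and every $\C\in X$,
\begin{equation}\label{eq:close}
\bigl|\widehat Q^t(w,\C)-Q_{W^{t-1}}(w,\C)\bigr|\le\frac{\gamma}{B}(\epsilon+\epsilon)\le\epsilon ,
\end{equation}
and maximizing over $\G_t$ gives it for $t$. Since $W^t\le\T^t0$, the upper bound follows.

For the lower bound, fix $\C\in X$ and apply Lemma~\ref{lem:sum} to $Q=Q_{W^{t-1}}(\cdot,\C)$ and the greedy chain of $\widehat Q^t(\cdot,\C)$. By \eqref{eq:close}, $\delta_i\le Q(w_i)-Q(w_{i-1})+2\epsilon$. Hence $W^t\ge\beta\,\T W^{t-1}-2k\epsilon$ on $X$. With $K=(4k+4)\epsilon$, the Lipschitz property gives $W^t\ge\beta\,\T W^{t-1}-K/2$ on all of $\Delta_M$. Subtracting the constant $K$ from a function lowers its image under $\T$ by at most $\gamma K/B\le K/2$. Induction on $t$ therefore yields $W^t\ge\beta\,\T^t_{\beta\gamma}0-K$. Together with $\widehat V^t\ge W^t-\epsilon$ on $X$, this completes the proof.\qed

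\end{document}
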